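# How Many Ways to Disagree?

Claude

*Autonomous unpublished manuscript*

### Counting Precisifications for Box Ontologies in Sentential Standpoint-$\mathcal{SRI}$

**Abstract.** Sentential standpoint logic translates into its base logic by copying the vocabulary once per precisification, and one precisification per diamond statement always suffices. We ask how many are really needed when the ontology is fixed and the data grow. We consider ontologies consisting of box statements over the description logic $\mathcal{SRI}$, and data following a fixed finite schema in which diamonds govern Boolean combinations of concept assertions. We prove that the worst-case number of precisifications needed for $M$ diamond statements is bounded, $\Theta(\log M)$ or $\Theta(M)$, and that it is decidable which case applies. In particular, every sublinear bound improves to a logarithmic one. The main ingredient is a sampling theorem for finite algebras. The trichotomy fails just outside this setting: role intersection gives the rate $\Theta(M/\log M)$, and role atoms beneath diamonds give $\Theta(\log\log M)$.

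## 1 Introduction

Standpoint logic represents possibly conflicting views of a domain by sets of *precisifications*, each an ordinary interpretation of the vocabulary. The formulas $\Box_{\mathsf s}\phi$ and $\Diamond_{\mathsf s}\phi$ say that $\phi$ holds in all, respectively some, precisifications of the standpoint $\mathsf s$.

Gómez Álvarez, Rudolph and Strass [12] showed that a satisfiable *sentential* formula $\phi$, one with no free variables beneath modalities, has a model with at most $|\phi|$ precisifications. They also gave a translation $\mathrm{Trans}_n$ into first-order logic that captures satisfiability with $n$ precisifications, using $n$ copies of the vocabulary. In an application, a fixed ontology is combined with a large body of facts, many of which may be merely conceivable. Each such fact then costs another copy of the whole knowledge base. Whether this expense is necessary depends on the ontology.

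**Example 1.** Consider three forestry ontologies. In each case, the data consist of undisputed role assertions and $M$ statements that some individual conceivably belongs to a given concept.

(F1) $\Box_{\mathsf{LC}}[\mathtt{Forest}\sqsubseteq\forall\mathtt{partOf}.\mathtt{Wooded}]$

Here one precisification witnesses any number of statements $\Diamond_{\mathsf{LC}}\mathtt{Forest}(a)$: let everything be a wooded forest.

(F2) $\Box_*[\mathtt{Logged}\sqcap\exists\mathtt{adjacent}.\mathtt{Logged}\sqsubseteq\bot]$

To witness statements $\Diamond_*\mathtt{Logged}(a)$ we must properly colour the adjacency graph on the individuals concerned, which can take $M$ precisifications.

(F3) $\Box_*[\,\mathtt L\sqsubseteq\forall\mathtt{left}.\mathtt{Forest}\ \wedge\ \neg\mathtt L\sqsubseteq\forall\mathtt{left}.\neg\mathtt{Forest}\ \wedge\ \mathtt R\sqsubseteq\forall\mathtt{right}.\mathtt{Forest}\ \wedge\ \neg\mathtt R\sqsubseteq\forall\mathtt{right}.\neg\mathtt{Forest}\ \wedge\ \mathtt{Edge}\equiv(\mathtt L\sqcap\neg\mathtt R)\sqcup(\neg\mathtt L\sqcap\mathtt R)\,]$

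A boundary is a forest edge if exactly one of its sides is forest. These constraints are linear over $\mathbb F_2$, so a random solution witnesses each consistent statement $\Diamond_*\mathtt{Edge}(a)$ with probability at least $1/2$. Hence $\lfloor\log_2M\rfloor+1$ precisifications suffice. Conversely, if any two of $p$ parcels are conceivably separated by a forest edge, then at least $\log_2p$ are needed.

One might expect more elaborate ontologies to produce other rates, such as $\sqrt M$, $\log^2M$ or $\log\log M$. We show that this never happens for box ontologies over $\mathcal{SRI}$, provided that the data follow a fixed schema with only concept assertions beneath diamonds. The three rates of Example 1 are the only ones, and the applicable rate can be computed before any data are seen.

We state the result and reduce it to a problem about polymorphisms in Section 2. We then identify a finite condition whose failure forces linear growth (Section 3) and whose truth yields a logarithmic bound (Section 4). The latter is the main step. Section 5 separates logarithmic from bounded growth, and Section 6 gives two extensions for which the trichotomy fails.

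## 2 Standpoint Ontologies and Data

### 2.1 Syntax and Semantics

We follow [12]. *Standpoint expressions* $\mathsf e$ are built from standpoint symbols and $*$ using $\cup,\cap,\setminus$. A *standpoint structure* $\langle\Delta,\Pi,\sigma,\gamma\rangle$ has a non-empty set $\Pi$ of precisifications, a set $\sigma(\mathsf s)\subseteq\Pi$ for each standpoint symbol, and an interpretation $\gamma(\pi)$ with domain $\Delta$ for each $\pi\in\Pi$. Constants are rigid. The map $\sigma$ extends to expressions, with $\sigma(*)=\Pi$, and $\Box_{\mathsf e},\Diamond_{\mathsf e}$ quantify over $\sigma(\mathsf e)$. A sentence is *$n$-satisfiable* if it has a model with $|\Pi|=n$.

The *roles* of $\mathcal{SRI}$ are role names, their inverses and the universal role $\mathtt u$. *Concepts* are built from concept names and $\top$ using $\neg$, $\sqcap$ and $\forall r$, with the usual abbreviations. *Axioms* are concept inclusions and role inclusion axioms (RIAs) $r_1\circ\dots\circ r_k\sqsubseteq r$, where $r\ne\mathtt u$ is a role name. Thus, compared with $\mathcal{SROIQ}b_s$, we omit nominals, number restrictions, $\mathit{Self}$ and Boolean role constructors.

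**Definition 1.** A *box ontology* $\mathcal O$ is a finite conjunction $\bigwedge_i\Box_{\mathsf e_i}\psi_i$, where each $\psi_i$ is a Boolean combination of $\mathcal{SRI}$ axioms and the RIAs occurring in $\mathcal O$ satisfy the usual regularity condition [14].

Sharpenings $\mathsf e_1\preceq\mathsf e_2$ are included, since they abbreviate $\Box_{\mathsf e_1\setminus\mathsf e_2}[\top\sqsubseteq\bot]$.

**Definition 2.** A *schema* $\Sigma$ is a finite set of *patterns* of the forms
$$\Box_{\mathsf e}\,r(x,y),\qquad\Box_{\mathsf e}\,\beta(x_1,\dots,x_k),\qquad\Diamond_{\mathsf e}\,\beta(x_1,\dots,x_k),$$
where $k\ge1$ and $\beta$ is a Boolean combination of atoms $\mathtt A(x_i)$ with concept names $\mathtt A$. A *data set* $\mathcal D$ over a finite non-empty set $X$ of constants is a set of *statements*, obtained by substituting elements of $X$ for the variables of patterns. It is *consistent* if $\mathcal O\wedge\mathcal D$ is satisfiable.

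Throughout, $\mathcal O$ is satisfiable and $\Sigma$ contains a diamond pattern. Constants in asymptotic notation may depend on both.

### 2.2 The Trichotomy

**Definition 3.** A consistent data set $\mathcal D$ *needs* $n$ precisifications if $n$ is least such that $\mathcal O\wedge\mathcal D$ is $n$-satisfiable. Let $f(M)$ be the largest number needed by a consistent data set with at most $M$ diamond statements. Let $\hat f(N)$ be the largest number needed by one with at most $N$ statements in total.

Keeping one witness per diamond, as in [12, Theorem 1], gives $\hat f(M)\le f(M)\le M$ for $M\ge1$.

**Theorem 1.** *For every satisfiable box ontology $\mathcal O$ over $\mathcal{SRI}$ and every schema $\Sigma$, exactly one of the following holds:*

1. *$f$ is bounded;*
2. *$f(M)=\Theta(\log M)$ and $\hat f(N)=\Theta(\log N)$;*
3. *$f(M)=\Theta(M)$ and $\hat f(N)=\Omega(\sqrt N)$.*

*Given $\mathcal O$ and $\Sigma$, one can decide which case holds and compute an upper bound on $f$ of the stated order.*

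The bound $\Omega(\sqrt N)$ cannot be improved, as (F2) shows: a graph with $N$ edges has chromatic number $O(\sqrt N)$.

By [12, Theorem 2], $\phi$ is $n$-satisfiable iff $\mathrm{Trans}_n(\phi)$ is satisfiable. For $N$ data statements, $\mathrm{Trans}_n(\mathcal O\wedge\mathcal D)$ has $O(nN)$ distinct subformulas, which is quadratic for the choice $n=|\mathcal O\wedge\mathcal D|$ made in [12].

**Corollary 1.** *In cases 1 and 2 of Theorem 1, a computable choice of $n$ yields an equisatisfiable translation of size $O(N)$ and $O(N\log N)$, respectively. In case 3, no choice $n=o(M)$ is correct for all data.*

### 2.3 Templates and Polymorphisms

We use the known connection between description logics and constraint satisfaction [4]. A *label* $\lambda$ is a set of standpoint symbols of $\mathcal O$ and $\Sigma$. Write $\lambda\models\mathsf e$ if a precisification belonging to exactly these standpoints belongs to $\mathsf e$. Put $\psi_\lambda=\bigwedge\{\psi_i\mid\lambda\models\mathsf e_i\}$.

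**Lemma 1.** *One can compute a finite family of* templates, *each a finite model $J$ of some $\psi_\lambda$ together with the label $\lambda$, with the following property. Every model of $\psi_\lambda$ has a map to a template with label $\lambda$ that preserves the roles, the concept names and the complements of the concept names of $\mathcal O$ and $\Sigma$.*

The proof is a standard filtration, given in Appendix A.

Let $B$ be the disjoint union of the template domains. Call a tuple over $B$ *uniform* if its entries lie in one template. For a pattern with $k$ variables, standpoint expression $\mathsf e$ and body $\alpha$, we define the following sets.

- For a box pattern $P$, let $P^B$ consist of the uniform $k$-tuples that satisfy $\alpha$ or lie in a template with label $\lambda\not\models\mathsf e$.
- For a diamond pattern $Q$, let $A_Q$ consist of all uniform $k$-tuples. The *target* $T_Q\subseteq A_Q$ consists of those that satisfy $\alpha$ and lie in a template with label $\lambda\models\mathsf e$.

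**Definition 4.** A *solution* of a data set over $X$ is a map $h:X\to B$, with image in a single template, such that $h(\vec a)\in P^B$ for each box statement $P(\vec a)$. It *meets* a diamond statement $Q(\vec a)$ if $h(\vec a)\in T_Q$.

**Lemma 2.** *For $n\ge1$, the sentence $\mathcal O\wedge\mathcal D$ is $n$-satisfiable iff there are $n$ solutions, not necessarily distinct, that together meet all diamond statements of $\mathcal D$.*

*Proof.* Given a model, apply Lemma 1 to each precisification and compose the resulting map with the interpretation of the constants.

Conversely, let $h_i:X\to J_i$, for $i=1,\dots,n$, be such solutions. Take a large enough $\Delta\supseteq X$ and extend each $h_i$ to a surjection $\Delta\to J_i$. Let $\gamma(\pi_i)$ interpret concept and role names by their preimages under this surjection, and each constant in $X$ by itself. Put $\pi_i$ into the standpoints in the label of $J_i$. Pulling back along a surjection preserves all equality-free first-order formulas, so this is a model. ∎

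A *polymorphism* is a map $t:B^m\to B$, with $m\ge1$, that preserves every $P^B$ and the relation of lying in the same template. The polymorphisms form a *clone*: they include the projections and are closed under composition. Applied pointwise to solutions, they yield solutions. They also act coordinatewise on each $A_Q$.

The set $B^m$ is partitioned into *blocks* $J_1\times\dots\times J_m$, where the $J_i$ are templates. For uniform $k$-tuples $z_1,\dots,z_m$, let $[z_1,\dots,z_m]$ be the $k$-tuple over $B^m$ whose image under the $i$-th projection is $z_i$. Its entries lie in one block.

Regard the elements of a block $X$ as constants. The *canonical data set* $\mathrm{Can}(X)$ consists of all box statements $P([z_1,\dots,z_m])$ over $X$ with $z_1,\dots,z_m\in P^B$. Unfolding the definitions gives the usual description of polymorphisms as solutions (cf. [2]).

**Lemma 3.** *A map $B^m\to B$ is a polymorphism iff its restriction to each block $X$ is a solution of $\mathrm{Can}(X)$. In particular, the $m$ projections are solutions of $\mathrm{Can}(X)$.*

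The following condition will separate linear from logarithmic growth.

**Definition 5.** Let $\mathcal C$ be a clone on a finite set $A$. A set $T\subseteq A$ is *mergeable* if for all $a\in T$ and $b,c\in A$ there is a $5$-ary $t\in\mathcal C$ with
$$t(b,x,c,c,c)=t(b,b,b,x,c)\ \text{ for all }x\in A,\qquad t(b,a,c,c,c)\in T.\tag{1}$$
A diamond pattern $Q$ is *mergeable* if $T_Q$ is mergeable for the polymorphisms acting on $A_Q$.

## 3 Linear Growth

**Proposition 1.** *Suppose that some diamond pattern $Q$ is not mergeable. Then there is a constant $K$ such that, for every $M$, some consistent data set with $M$ diamond statements and $O(M^2)$ statements in total needs at least $M/K$ precisifications.*

*Proof.* Let $Q$ have $k$ variables, and choose $a\in T_Q$ and $b,c\in A_Q$ for which no polymorphism satisfies (1). Let $J$ and $J'$ be the templates containing $b$ and $c$.

We first locate the failure in a single block. Define $t:B^5\to B$ to be the second projection on all blocks $J\times J''\times J'\times J'\times J'$ and the fourth projection on the other blocks. Make one exception: if $J=J'$, use on $J^5$ an arbitrary solution $h_0$ of $\mathrm{Can}(J^5)$. By Lemma 3, $t$ is a polymorphism.

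Both sides of the identity in (1) equal $x$, unless $J=J'$ and $x\in J^k$. Hence $J=J'$, since otherwise (1) would hold. If $h_0$ is the first projection, then the identity also holds for $x\in J^k$, so the failure of (1) forces $a\in J^k$. Letting $h_0$ vary, we obtain:

$(\dagger)$ No solution $h_0$ of $\mathrm{Can}(J^5)$ satisfies both $h_0([b,a,c,c,c])\in T_Q$ and $h_0([b,x,c,c,c])=h_0([b,b,b,x,c])$ for all $x\in J^k$.

Taking the first and last projections in $(\dagger)$ shows that $b,c\notin T_Q$. In particular, $a\neq b,c$.

For $1\le i<j\le M$, define $\mu_{ij}:J^5\to J^M$ by
$$\mu_{ij}(y_1,\dots,y_5)=(y_1,\dots,y_1,\ y_2,\ y_3,\dots,y_3,\ y_4,\ y_5,\dots,y_5),$$
with $y_2$ in position $i$ and $y_4$ in position $j$. For $x\in J^k$, let $w_i(x)=[b,\dots,b,x,c,\dots,c]$, with $M$ arguments and $x$ in position $i$. Then $\mu_{ij}$ sends $[b,x,c,c,c]$ to $w_i(x)$ and $[b,b,b,x,c]$ to $w_j(x)$.

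Our data set, over $J^M$, consists of the images of $\mathrm{Can}(J^5)$ under all $\mu_{ij}$ and the $M$ statements $Q(w_i(a))$. It has $O(M^2)$ statements. The $l$-th projection of $J^M$ is a solution, because its composition with each $\mu_{ij}$ is a projection. It meets $Q(w_l(a))$, so the data set is consistent.

Let $h$ be any solution, and put $g_i=h\circ w_i:J^k\to A_Q$. Each $h\circ\mu_{ij}$ is a solution of $\mathrm{Can}(J^5)$. By $(\dagger)$, if $h$ meets $Q(w_i(a))$, then $g_i\ne g_j$ for all $j>i$. Thus $h$ meets at most $K=|A_Q|^{|A_Q|}$ diamond statements. The claim follows from Lemma 2. ∎

## 4 Logarithmic Growth

We now show that if the obstruction of Section 3 is absent, then everything conceivable can be made probable at once. The statement is purely algebraic.

**Theorem 2.** *Let $\mathcal C$ be a clone on a set $A$ of $q$ elements, and let $T\subseteq A$ be mergeable. Let $I$ be finite, and let $R\subseteq A^I$ be non-empty and closed under $\mathcal C$. Then there is a probability distribution on $R$ such that*
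$$\Pr[\rho_i\in T]\ \ge\ \varepsilon_q:=\big(2(2q)^q\big)^{-q}$$
*for every $i\in I$ at which some tuple of $R$ has an entry in $T$.*

Our model is the random subproduct lemma of Babai et al. [1]: the product of a random subsequence of the generators of a group lies outside any given proper subgroup with probability at least $1/2$. Its proof uses only that multiplying a member of the subgroup by a non-member gives a non-member. We first extract an operation with this property from (1).

### 4.1 Leaving a Subuniverse

A *subuniverse* is a subset of $A$ closed under $\mathcal C$. Given subuniverses $\emptyset\ne C\subseteq S$, a *polynomial* is an operation $\vec x\mapsto t(\vec x,\vec c)$ on $S$, with $t\in\mathcal C$ and parameters $\vec c$ **from $C$**. Every polynomial preserves $C$.

A *retract* is the image $W=e(S)$ of a unary polynomial $e$ that is idempotent, meaning $e\circ e=e$. Note that $W\cap C=e(C)$ is non-empty. A *polynomial of $W$* is the restriction to $W$ of a polynomial that preserves $W$.

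We use two elementary facts. First, every self-map of a finite set has an idempotent positive power, which is the identity iff the map is a permutation. Second, if $p$ is an idempotent unary polynomial of $W=e(S)$, then $p(W)$ is a retract, as witnessed by $p\circ e$.

**Lemma 4.** *Let $T$ be mergeable, and let $\emptyset\ne C\subseteq S$ be subuniverses such that $S$ meets $T$ and $C$ does not. Then there are a retract $W\not\subseteq C$ and a binary polynomial $\star$ of $W$ such that*
$$x\star c\notin C\quad\text{and}\quad c\star x\notin C\qquad\text{for all }x\in W\setminus C,\ c\in W\cap C.$$

*Proof.* Call a retract $W$ *suitable* if $W\not\subseteq C$ and, for all $b,c\in W\cap C$, there is a ternary polynomial $d_{bc}$ of $W$ with
$$d_{bc}(x,c,c)=x=d_{bc}(b,b,x)\qquad\text{for all }x\in W.\tag{2}$$

*Step 1: a suitable retract exists.* Preorder $S\cap T$ by reachability under unary polynomials. Choose $a\in S\cap T$ that can be reached back from every element of $S\cap T$ reachable from it. Let $W=e(S)$ be a retract of least size containing $a$; one exists because $S$ is a retract. Since $a\notin C$, we have $W\not\subseteq C$.

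Given $b,c\in W\cap C$, take $t$ as in (1). By the choice of $a$, some unary polynomial $p$ sends $t(b,a,c,c,c)$ to $a$. Then $g(x)=e(p(t(b,x,c,c,c)))$ is a polynomial of $W$ fixing $a$. The image of its idempotent power is a retract containing $a$, so it equals $W$. Thus $g$ is a permutation of $W$, and $g^{-1}$, being a power of $g$, is a polynomial of $W$. Now
$$d_{bc}(x,y,z)=g^{-1}\big(e(p(t(b,x,y,z,c)))\big)$$
satisfies (2).

From here on, let $W$ be a suitable retract of least size, and put $V=W\cap C$. For $b,c\in V$, define
$$x\cdot_by=d_{bb}(x,b,y),\qquad s_{bc}(y)=d_{bc}(b,y,c).$$
By (2), $b$ is a two-sided unit for $\cdot_b$ on $W$, and $s_{bc}$ interchanges $b$ and $c$.

*Step 2: a unary polynomial of $W$ that fixes a point of $W\setminus V$ is a permutation.* Let $p$ be its idempotent power. Then $p(W)$ is a retract not contained in $C$, and it is suitable by virtue of the operations $p\circ d_{bc}$. Minimality gives $p(W)=W$.

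*Step 3: every idempotent unary polynomial $p$ of $W$ is the identity or constant.* Suppose that $p$ is not the identity. Since $p$ fixes its image pointwise, Step 2 gives $p(W)\subseteq V$. Pick $a'\in W\setminus V$ and put $w=p(a')$. Suppose that $p(W)$ contains some $v\ne w$, and consider
$$p'(x)=x\cdot_v s_{vw}(p(x)).$$
Then
$$p'(a')=a'\cdot_vv=a',\qquad p'(w)=w\cdot_vv=w,\qquad p'(v)=v\cdot_vw=w.$$
So $p'$ fixes $a'$ and is not injective, contradicting Step 2.

If $V=\{b\}$, the operation $\cdot_b$ proves the lemma. Assume therefore that $|V|\ge2$. Choose a maximal equivalence relation $\theta\ne V^2$ on $V$ that is compatible with all polynomials of $W$. These polynomials then act on $\bar V=V/\theta$, and $|\bar V|\ge2$.

*Step 4: a unary polynomial $p$ of $W$ that is non-constant on $\bar V$ is a permutation of $W$.* Let $p(\bar u)\ne p(\bar v)$, and put
$$\Lambda=\{(p'(p(\bar u)),\,p'(p(\bar v)))\mid p'\text{ a unary polynomial of }W\}\subseteq\bar V^2.$$
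This relation is compatible with all polynomials of $W$. It is reflexive because the constants in $V$ are polynomials, and symmetric because of the maps $s_{bc}$. It is transitive because applying $\cdot_y$ to $(\bar x,\bar y)$ and $(\bar y,\bar z)$ gives $(\bar x,\bar z)$.

As $\Lambda$ contains a pair of distinct elements, the maximality of $\theta$ implies $\Lambda=\bar V^2$. Hence some $p'\circ p$ fixes both $\bar u$ and $\bar v$. Its idempotent power is not constant, so it is the identity on $W$ by Step 3. Thus $p$ is injective.

A permutation of $W$ that preserves $V$ permutes both $V$ and $W\setminus V$. Consequently, every unary polynomial of $W$ acts on $\bar V$ as a constant or as a permutation. Moreover, to prove the lemma it suffices to find $\star$ such that all translations $x\mapsto x\star c$ and $x\mapsto c\star x$, for $c\in V$, are non-constant on $\bar V$.

*Step 5: such an operation exists.* Fix $b\in V$. If $|\bar V|=2$, identify $\bar V$ with $\{0,1\}$ so that $\bar b=0$. Then $\cdot_b$ induces disjunction or exclusive disjunction, and some $s_{bc}$ induces negation. In either case, some polynomial of $W$ induces exclusive disjunction, and we take it as $\star$.

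If $|\bar V|\ge3$, let $\star$ be $\cdot_b$. Suppose that $x\mapsto x\star\bar c$ is constant on $\bar V$; the case of a left translation is symmetric. Its value is $\bar b\star\bar c=\bar c$, and $\bar c\ne\bar b$ because $\bar b$ is a unit. Since $\bar c\star\bar b=\bar c=\bar c\star\bar c$, the map $y\mapsto\bar c\star y$ is not injective, so it too is constantly $\bar c$.

For $\bar y\ne\bar c$, the map $x\mapsto x\star\bar y$ therefore sends $\bar c$ to $\bar c$ and $\bar b$ to $\bar y$. It is thus a permutation of $\bar V$. Now consider the polynomial
$$y\mapsto(\cdots((b\star y)\star y)\cdots)\star y$$
with $|\bar V|!$ occurrences of $y$. It sends $\bar c$ to $\bar c$ and every other element of $\bar V$ to $\bar b$. As $|\bar V|\ge3$, it is neither constant nor a permutation on $\bar V$, a contradiction. ∎

### 4.2 Sampling a Precisification

The operation from Lemma 4 depends on $C$ and $S$, which vary between coordinates. However, the number of possibilities is bounded in terms of $q$, so we can afford to guess them.

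*Proof of Theorem 2.* Call $(S,\vec c)$ *relevant* if $S$ is a subuniverse meeting $T$, and $\vec c\in S^j$, for some $1\le j<q$, generates a subuniverse $C$ that misses $T$. For each relevant pair, fix $W=e(S)$ and $\star$ as in Lemma 4. Since $\vec c$ generates $C$, we can also fix $E,F\in\mathcal C$ with
$$e(x)=E(x,\vec c)\ \text{ on }S,\qquad x\star y=F(x,y,\vec c)\ \text{ on }W.$$

Enumerate $R$ as $\nu^1,\dots,\nu^L$. We construct random tuples $\rho^1,\dots,\rho^q\in R$, starting with $\rho^1=\nu^1$. Given $\vec\rho=(\rho^1,\dots,\rho^j)$, choose $(S,\vec c)$ uniformly from $2^A\times A^j$. If this pair is not relevant, put $\rho^{j+1}=\rho^1$. Otherwise, let $\tau^0=E(\rho^1,\vec\rho)$. For $l=1,\dots,L$, choose by an independent fair coin between
$$\tau^l=\tau^{l-1}\qquad\text{and}\qquad\tau^l=F\big(\tau^{l-1},E(\nu^l,\vec\rho),\vec\rho\big).$$
Put $\rho^{j+1}=\tau^L$. All these tuples belong to $R$.

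Fix a coordinate $i$ such that the subuniverse $S_i=\{\rho_i\mid\rho\in R\}$ meets $T$. Let $C_j$ be generated by $\rho^1_i,\dots,\rho^j_i$. Condition on $\rho^1,\dots,\rho^j$, and suppose that $C_j$ misses $T$. With probability at least $(2q)^{-q}$, we choose $S=S_i$ and $\vec c=(\rho^1_i,\dots,\rho^j_i)$.

In that event, all $\tau^l_i$ lie in $W$, and coin $l$ decides whether to multiply on the right by $w_l=e(\nu^l_i)$. The $w_l$ exhaust $W$, so there is a last $l$ with $w_l\notin C_j$. At least one outcome of this coin gives $\tau^l_i\notin C_j$: multiplying does so if $\tau_i^{l-1}\in C_j$, and skipping does so otherwise. All later factors lie in $W\cap C_j$, so the value stays outside $C_j$. Hence $C_{j+1}\supsetneq C_j$ with conditional probability at least $\eta=\frac12(2q)^{-q}$.

With probability at least $\eta^{q-1}$, therefore, every $C_j$ with $j<q$ either meets $T$ or is properly contained in $C_{j+1}$. In that case $C_q$ meets $T$, since otherwise it would have $q$ elements and equal $A$.

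Finally, choose $\vec c\in A^q$ uniformly. Take $u\in\mathcal C$ with $u(\vec c)\in T$ if there is one, and a projection otherwise. Output $u(\rho^1,\dots,\rho^q)$. With probability $q^{-q}$, we have $\vec c=(\rho^1_i,\dots,\rho^q_i)$. So the $i$-th entry of the output lies in $T$ with probability at least $\eta^{q-1}q^{-q}\ge\eta^q=\varepsilon_q$. The construction does not depend on $i$. ∎

**Proposition 2.** *If all diamond patterns are mergeable, then $f(M)=O(\log M)$, with a computable constant.*

*Proof.* Let $\mathcal D$ be consistent, with at most $M$ diamond statements. For a diamond pattern $Q$, let $I$ be the set of its instances in $\mathcal D$, and put
$$R=\{(h(\vec a))_{Q(\vec a)\in I}\mid h\text{ a solution of }\mathcal D\}\subseteq A_Q^I.$$
This set is closed under polymorphisms. By Lemma 2, each coordinate takes a value in $T_Q$ in some tuple.

Let $\varepsilon=\varepsilon_{|A_Q|}$, and draw $n=\lfloor\varepsilon^{-1}\ln M\rfloor+1$ independent samples from the distribution of Theorem 2. The probability that some statement in $I$ is met by none of them is at most $M(1-\varepsilon)^n<1$. So $n$ solutions meet all of $I$. Sum over $Q$ and apply Lemma 2. ∎

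## 5 Bounded Growth

It remains to exclude unbounded rates below $\log M$ and to decide boundedness.

**Definition 6.** An *$(m,n)$-compressor* consists of $m$-ary polymorphisms $t_1,\dots,t_n$ with the following property. Whenever $Q$ is a diamond pattern and $(z_1,\dots,z_m)\in A_Q^m$ has an entry in $T_Q$, some $t_l(z_1,\dots,z_m)$ lies in $T_Q$.

Let $k$ be the largest number of variables in a pattern, and put $\kappa=2|\Sigma||B|^k$. A data set over a block of $B^m$ has at most $\kappa^m$ statements.

**Lemma 5.** *Let $m,n\ge1$.*

*(a) If $\hat f(\kappa^m)\le n$, then there is an $(m,n)$-compressor.*

*(b) If there is an $(n+1,n)$-compressor, then $f(M)\le n$ for all $M$.*

*Proof.* (a) For each block $X\subseteq B^m$, add to $\mathrm{Can}(X)$ all diamond statements over $X$ that are met by some projection. The resulting data set is consistent, so there are solutions $h^X_1,\dots,h^X_n$ that together meet all these statements. By Lemma 3, each $t_l=\bigcup_Xh_l^X$ is a polymorphism. If $z_i\in T_Q$, then the $i$-th projection meets $Q([z_1,\dots,z_m])$. Hence so does some $h^X_l$, which means that $t_l(z_1,\dots,z_m)\in T_Q$.

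(b) Any solutions $h_1,\dots,h_{n+1}$ can be replaced by the $n$ solutions $t_l(h_1,\dots,h_{n+1})$ without losing a diamond statement that was met. Repeat this until at most $n$ remain. ∎

**Proposition 3.** *If $f$ is unbounded, then $\hat f(N)\ge\lfloor\log_\kappa N\rfloor$ for all $N\ge1$.*

*Proof.* By Lemma 5(b), there is no $(m,m-1)$-compressor for any $m\ge2$. By Lemma 5(a), $\hat f(\kappa^m)\ge m$. The claim follows because $\hat f$ is monotone and at least $1$. ∎

For decidability we use Ramsey theory to make polymorphisms canonical, in the manner of Bodirsky and Pinsker [5]. Write $[m]=\{1,\dots,m\}$. A surjection $\tau:[m]\to[l]$ is *rigid* if $\min\tau^{-1}(1)<\dots<\min\tau^{-1}(l)$. Rigid surjections are closed under composition.

The Graham–Rothschild theorem [10] states the following. For all $l\le r$ and every finite number of colours, there is an $m$ such that every colouring of the rigid surjections $[m]\to[l]$ admits a rigid surjection $\xi:[m]\to[r]$ for which all $\tau\circ\xi$, with $\tau:[r]\to[l]$ a rigid surjection, have the same colour. By iteration, one $\xi$ can be found for finitely many values of $l$ at once.

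Let $n_0$ be the number of pairs $(Q,w)$, where $Q$ is a diamond pattern and $w$ is a non-empty word over $A_Q$ without repeated letters.

**Proposition 4.** *The function $f$ is bounded iff there is an $(n_0+1,n_0)$-compressor. In that case, $f(M)\le n_0$ for all $M$.*

*Proof.* By Lemma 5(b), only the forward implication remains. Let $f$ be bounded by $n$, and put $r=n_0+1$. By Lemma 5(a), there is an $(m,n)$-compressor $t_1,\dots,t_n$ for every $m$.

For each $l\le\min(r,|B|)$, colour a rigid surjection $\tau:[m]\to[l]$ by the map
$$B^l\to B^n,\qquad y\mapsto(t_1(y\circ\tau),\dots,t_n(y\circ\tau)).$$
The number of colours does not depend on $m$. For large $m$, take $\xi:[m]\to[r]$ as above and put $t'_j(x)=t_j(x\circ\xi)$ for $x\in B^r$. Since $\xi$ is surjective, the $t'_j$ form an $(r,n)$-compressor.

For a word $x$, let $\mathrm{first}(x)$ list its distinct letters in order of first occurrence. Every $x\in B^r$ equals $\mathrm{first}(x)\circ\tau$ for a rigid surjection $\tau$. Thus $t'_j(x)$ depends only on $\mathrm{first}(x)$. The same holds for words over $A_Q$, because deleting a repeated letter from such a word deletes a repeated letter from each of its coordinate words.

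For each pair $(Q,w)$ in which $w$ has a letter in $T_Q$, a single $t'_j$ therefore sends all $z\in A_Q^r$ with $\mathrm{first}(z)=w$ into $T_Q$. Keep one such operation per pair, and pad with projections if necessary. This is an $(n_0+1,n_0)$-compressor. ∎

*Proof of Theorem 1.* If some diamond pattern is not mergeable, Proposition 1 and $f(M)\le M$ give case 3. Otherwise, Propositions 2 and 3, together with $\hat f\le f$, give case 1 or case 2. The templates are computable. Mergeability and the condition in Proposition 4 concern operations of known arity on the finite set $B$, so both can be checked exhaustively. The upper bounds in the three cases are $n_0$, the bound of Proposition 2, and $M$. ∎

## 6 Limits of the Trichotomy

Both of the following examples lie within sentential Standpoint-$\mathcal{SROIQ}b_s$. The first extends the ontology language, and the second extends the schemas.

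**Proposition 5.** *If role intersection is allowed in box ontologies, then the rate $f(M)=\Theta(M/\log M)$ occurs.*

*Proof.* Let $\mathcal O$ consist of $\Box_*[\exists(r_1\cap r_2).\top\sqsubseteq\bot]$ for all distinct $r_1,r_2\in\{\mathtt r,\mathtt r^-,\mathtt s,\mathtt s^-\}$, together with
$$\Box_*\big[(\mathtt A\sqcap\exists\mathtt r.\mathtt A\sqsubseteq\bot)\ \vee\ (\mathtt A\sqcap\exists\mathtt s.\mathtt A\sqsubseteq\bot)\big].$$
Let $\Sigma=\{\Box_*\mathtt r(x,y),\ \Box_*\mathtt s(x,y),\ \Diamond_*\mathtt A(x)\}$.

Consistent data have no loops and at most one role assertion per unordered pair of constants. For data of this form, a precisification can put a set of constants into $\mathtt A$ iff the set spans no $\mathtt r$-assertion or no $\mathtt s$-assertion.

By the Erdős–Szekeres bound [9], any $m$ constants contain such a set of size $\Omega(\log m)$. Remove such sets from the constants occurring in diamond statements until at most $\sqrt M$ remain, and treat those singly. This uses $O(M/\log M)$ precisifications.

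Conversely, the edges of the complete graph on $M$ vertices can be coloured $\mathtt r$ and $\mathtt s$ so that all monochromatic cliques have size $O(\log M)$ [7]. Orient the edges arbitrarily, assert them, and add $\Diamond_*\mathtt A(a)$ for every vertex $a$. These data are consistent and need $\Omega(M/\log M)$ precisifications. ∎

**Proposition 6.** *If Boolean combinations of role atoms are allowed in diamond patterns, then the rate $f(M)=\Theta(\log\log M)$ occurs, even for the empty ontology.*

*Proof.* Take the single pattern $Q(x,y,z)=\Diamond_*[\mathtt r(x,y)\wedge\neg\mathtt r(y,z)]$. We use the classical argument for shift graphs [8].

Consistent data contain no statement $Q(a,a,a)$. Give the at most $3M$ occurring constants distinct bit strings of a common length $O(\log M)$. Colour a pair $(a,b)$ of distinct constants by the first position at which they differ, together with the bit of $a$ there. Give all pairs $(a,a)$ one further colour. Then $(a,b)$ and $(b,c)$ have different colours unless $a=b=c$.

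Encode the $O(\log M)$ colours in binary. For each bit position and each bit value, introduce a precisification in which $\mathtt r$ holds of exactly those pairs whose colour has that value at that position. These $O(\log\log M)$ precisifications witness all statements.

For the lower bound, take $Q(a_i,a_j,a_l)$ for all $1\le i<j<l\le p$. In a model with $n$ precisifications, let $\chi(i,j)$ be the set of those in which $\mathtt r(a_i,a_j)$ holds. Then $\chi(i,j)\ne\chi(j,l)$ whenever $i<j<l$. The sets $H_j=\{\chi(i,j)\mid i<j\}$ are pairwise distinct, since $\chi(j,l)\in H_l\setminus H_j$ for $j<l$. Hence $p\le2^{2^n}$, while $M=\binom p3$. ∎

## 7 Related Work

The linear bound and the translation that motivate our question are from [12]. Later work on monodic standpoint logic bounds the number of precisifications in a structure from which a model can be built [11]. For propositional S5, Caridroit et al. [6] bound the number of worlds by the diamond degree, and Huang et al. [15] obtain bounds for individual formulas by colouring a conflict graph. To our knowledge, the possible growth rates for a fixed ontology have not been classified before.

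Even with the empty ontology, box patterns can encode any finite constraint language over a finite domain. Our problem is then to cover a list of individually feasible requirements by few solutions. This is the task behind constrained covering arrays in software testing [17], so Theorem 1 also classifies its worst case for a fixed constraint language and fixed forms of requirement. The covering number studied by Bhangale et al. [3] involves no hard constraints, and their results concern hardness of approximation.

The closest algebraic results that we know concern the number of generators of the powers of a finite algebra. Kearnes, Kiss and Szendrei [16] extend Wiegold's logarithmic-or-linear dichotomy from groups to algebras with a cube term, and show that polynomial rates of every degree occur among other algebras. We instead count the tuples needed to hit a target in every coordinate of an arbitrary subpower, and our classification assumes no term condition.

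Lemma 4 borrows the use of minimal retracts from tame congruence theory [13]. Its last step is in the spirit of Pálfy's theorem on algebras whose unary polynomials are constants or permutations, also presented in [13]. Our polynomials may take parameters only from $C$, because the sampling procedure has not yet produced any other values.

## 8 Conclusions and Future Work

For box ontologies over $\mathcal{SRI}$ and the schemas of Definition 2, using one precisification per diamond is either optimal up to a constant factor or exponentially wasteful. A finite test tells the two situations apart, and a second test detects when the number of precisifications can be made independent of the data.

We have optimised neither the constants nor the decision procedures, and the exact complexity of the classification remains open. So does the range of growth rates for full Standpoint-$\mathcal{SROIQ}b_s$, which by Section 6 is strictly larger. It would also be natural to study monodic ontologies, where the ontology itself can generate diamond requirements for every individual.

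## A Construction of the Templates

For a set $\mathcal R$ of RIAs of $\mathcal O$ and a role $r$, let $L(r)$ be the set of words derivable from $r$ as follows. For any $s_1\circ\dots\circ s_k\sqsubseteq s$ in $\mathcal R$, replace a letter $s$ by $s_1\cdots s_k$, or a letter $s^-$ by $s_k^-\cdots s_1^-$. Here $\mathtt u^-=\mathtt u$. All we need from regularity is that a finite automaton for each $L(r)$ can be computed [14]. We take these automata to have disjoint state sets and no empty transitions.

*Proof of Lemma 1.* Let $\mathcal I\models\psi_\lambda$, and let $\mathcal R$ consist of the RIAs of $\mathcal O$ that hold in $\mathcal I$. For each other RIA $r_1\circ\dots\circ r_k\sqsubseteq r$ of $\mathcal O$, interpret a fresh concept name $\mathtt X$ by the endpoint of one violating pair, as in [12]. The *violation concept*
$$(\exists r_1.\cdots\exists r_k.\mathtt X)\sqcap\forall r.\neg\mathtt X$$
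is then non-empty. Conversely, the RIA fails in any interpretation where this concept is non-empty.

Let $\Gamma$ consist of the concepts of $\mathcal O$, the concept names of $\Sigma$, the violation concepts, and all their subconcepts. For $\forall r.G\in\Gamma$ and a state $z$ of the automaton for $L(r)$, let $Z_{z,G}$ be the set of elements from which every path with a label accepted from $z$ ends in $G^{\mathcal I}$.

Identify elements that agree on all concepts in $\Gamma$ and all sets $Z_{z,G}$. Let $J_0$ interpret concept and role names by their images in the quotient. Obtain $J$ from $J_0$ by letting each role name $r$ hold between the endpoints of all $J_0$-paths with label in $L(r)$. The same description then applies to inverse roles and to $\mathtt u$. Moreover, $J\models\mathcal R$, and the quotient map $\delta\mapsto[\delta]$ preserves roles.

We show by induction that $\delta\in G^{\mathcal I}$ iff $[\delta]\in G^J$, for all $G\in\Gamma$. Only concepts $\forall r.G$ need an argument. A counterexample to $\forall r.G$ in $\mathcal I$ maps to one in $J$.

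Conversely, let $\delta\in(\forall r.G)^{\mathcal I}$. Since $\mathcal I\models\mathcal R$, we have $\delta\in Z_{z_0,G}$ for the initial state $z_0$. If the automaton has an $s$-transition from $z$ to $z'$, then every $s$-edge of $\mathcal I$ that starts in $Z_{z,G}$ ends in $Z_{z',G}$. The same holds in $J_0$, because these sets are unions of equivalence classes. For accepting $z$, we have $Z_{z,G}\subseteq G^{\mathcal I}$. By the induction hypothesis, all $r$-successors of $[\delta]$ in $J$ therefore lie in $G^J$.

Hence $J$ and $\mathcal I$ satisfy the same concept inclusions of $\mathcal O$. They also satisfy the same RIAs of $\mathcal O$, since $J\models\mathcal R$ and the violation concepts remain non-empty. Thus $J\models\psi_\lambda$.

There are finitely many choices of $\mathcal R$, so $|J|$ has a bound computable from $\mathcal O$ and $\Sigma$. As templates with label $\lambda$, take all models of $\psi_\lambda$ within this bound over the vocabulary of $\mathcal O$ and $\Sigma$, up to isomorphism. ∎
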